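# Correlated Clocks for Min–Sum Scheduling

Claude

*Autonomous unpublished manuscript*

## A Randomized 9/5–Approximation for Nonpreemptive Scheduling of Unrelated Machines with Release Dates

**Abstract.** We give a randomized polynomial-time 9/5–approximation algorithm for minimizing the total weighted completion time of nonpreemptive jobs with release dates on unrelated parallel machines. The release dates may depend on the machine. Schulz and Skutella obtained performance guarantee $2+\varepsilon$ for this problem [SS97], and the best guarantee in the literature is 1.8786, due to Im and Li [IL16]. Both algorithms assign jobs to machines independently. We instead derive a random conflict graph for each machine from a time-indexed LP solution. Gaussian variables on its edges make conflicting jobs less likely to share the machine. Compared with independent assignment, this increases the expectation of no supermodular function of a machine's job set, which allows us to control the idle time caused by release dates. The analysis is job by job. It also bounds the integrality gap of the LP in starting-time variables by 1.799.

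## 1 Introduction

Randomized rounding turns the values of a linear program (LP) into the probabilities of individual decisions. It leaves open how these decisions depend on each other. In this paper, we use that freedom to improve the approximation of a basic scheduling problem with release dates. Throughout, the performance guarantee of a randomized algorithm bounds the ratio of its expected cost to the optimum.

The model is as follows. There are $m$ unrelated machines and a set $J$ of $n$ jobs. Job $j$ has a weight $w_j\ge0$. On machine $i$ it has an integral processing time $p_{ij}\geq1$ and an integral release date $r_{ij}\ge0$. A schedule chooses a machine for each job and runs the job there without interruption, starting no earlier than its release date. Jobs on the same machine must not overlap. Writing $C_j$ for the completion time of $j$, we want to minimize $\sum_j w_jC_j$. In three-field notation this is $R\,|\,r_{ij}\,|\sum w_jC_j$. It is APX-hard even without release dates [HSW01].

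The first constant performance guarantee, $16/3$, is due to Hall, Shmoys, and Wein [HSW96]. Schulz and Skutella [SS97] reached $2+\varepsilon$ by drawing a machine and a point in time for each job from a time-indexed LP. Skutella [Sku01] removed the $\varepsilon$ by convex programming, and Schuurman and Woeginger [SW99] asked whether 2 can be beaten. Im and Li [IL16] did so with a 1.8786–approximation algorithm. They use an LP in starting-time variables and add a nonuniform random offset to each sampled starting time. Their assignment of jobs is still independent.

Without release dates, dependent rounding has led to a series of improvements. Bansal, Srinivasan, and Svensson [BSS16] broke the barrier of $3/2$ by creating strong negative correlation within disjoint groups of jobs on each machine. Later schemes of this kind let the machines compete for a job by means of random tickets or exponential clocks [IS20,IL23,Har24,HLRV26]. Iterative rounding gives $1.36+\varepsilon$ [Li25] and $1.3168+\varepsilon$ [TX26]. In that setting, the cost of a machine is a quadratic function of the assignment. Release dates destroy this property because they cause idle time.

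Our algorithm brings strong negative correlation to the problem with release dates and has performance guarantee $9/5$. We take from Im and Li the LP, the use of nonuniform offsets, and the idea of bounding idle time by the probability that no job covers a given moment. From the work just mentioned we take correlated exponential clocks, and the observation that a job with a large LP share of a machine has slack because it does not wait for itself. Rounding by the largest of several Gaussian scores goes back to Frieze and Jerrum [FJ97].

We add three ingredients. First, conflict graphs replace the disjoint groups, so that jobs of arbitrarily different lengths can repel each other. The capacity constraints of the LP bound the expected degrees. Second, we bound the delay of a job by a sum of pairwise terms and a supermodular remainder. Correlation reduces the pairwise terms and cannot increase the remainder. Third, a job that has few alternative machines can hardly be correlated with others, so it spends its slack on a later offset.

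Section 2 presents the algorithm and proves the job-by-job bound from two lemmas. Section 3 proves the lemma on the assignment, and Section 4 the lemma on the offsets. Section 5 gives the polynomial-time implementation.

## 2 Rounding for Unrelated Machines with Release Dates

Let $S$ be a finite set of nonnegative integers, the admissible starting times. For $s\in S$, the variable $x_{ijs}$ indicates that job $j$ starts on machine $i$ at time $s$.

$$
\begin{aligned}
&\text{minimize} && \sum_{j\in J} w_jC_j^{LP}\\
&\text{subject to} && \sum_{i}\sum_{s} x_{ijs}=1 &&\text{for all } j, &&(1)\\
(LP_S)\quad & && \sum_{j}\ \sum_{s:\ s\le v<s+p_{ij}} x_{ijs}\le1 &&\text{for all } i \text{ and } v\in S, &&(2)\\
& && C_j^{LP}=\sum_i\sum_s x_{ijs}(s+p_{ij}) &&\text{for all } j, &&(3)\\
& && x_{ijs}\ge0,\quad x_{ijs}=0 \text{ if } s<r_{ij}. && &&(4)
\end{aligned}
$$

The left-hand side of (2) increases only at points of $S$, so (2) holds for every real $v$. Let $T=\max_{i,j}r_{ij}+\sum_j\max_ip_{ij}$. For $S=\{0,\dots,T\}$, the LP is a relaxation of the scheduling problem. We write $x_{ij}=\sum_sx_{ijs}$ and ignore all pairs $(i,j)$ with $x_{ij}=0$.

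The algorithm and its analysis use the constants

$$\beta=0.799,\qquad \beta_0=0.657=\beta-0.142,\qquad g=0.2135 .$$

For $b>0$, consider the following increasing functions on $[0,\infty)$, which are inverse to each other:

$$F_b(u)=\ln\frac{1+b\,e^{(1+b)u}}{1+b},\qquad \Theta_b(z)=\int_0^z\frac{d\zeta}{1+b-e^{-\zeta}} .$$

Put $z_0=F_{\beta_0}(1)=0.9867\ldots$ A pair $(i,j)$ is *light* if $x_{ij}\le1/5$, and *heavy* otherwise. It has three parameters:

| | $\sigma_{ij}$ | $b_{ij}$ | $z_{ij}$ |
|---|---|---|---|
| light | $1$ | $\beta$ | $1$ |
| heavy | $\max\{0,\ 1.2-1.6\,x_{ij}\}$ | $\beta_0+0.112\,\sigma_{ij}$ | $z_0$ |

The number $\sigma_{ij}$ measures how strongly the pair takes part in the negative correlation. The *offset* of the pair is obtained from a uniform variable $Z_{ij}\in[0,1]$ as

$$\theta_{ij}=\begin{cases}\Theta_{b_{ij}}(Z_{ij})&\text{if } Z_{ij}\le z_{ij},\\ 10/9&\text{otherwise.}\end{cases}$$

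Let $\Phi$ denote the standard normal distribution function. All random draws below are independent.

**Algorithm C**

1) Compute an optimum solution $x$ to $(LP_S)$.
2) For each pair $(i,j)$, draw $s_{ij}=s$ with probability $x_{ijs}/x_{ij}$, and draw the offset $\theta_{ij}$. Define the interval $I_{ij}=[s_{ij},s_{ij}+p_{ij})$ and the *key* $\tau_{ij}=s_{ij}+\theta_{ij}p_{ij}$. Jobs $j\neq k$ *conflict* on machine $i$ if $\tau_{ij}\in I_{ik}$ and $\tau_{ik}\in I_{ij}$.
3) For each job $j$, divide $[0,5)$ into intervals of lengths $5x_{ij}$, one per machine. Draw $U_j$ uniformly from $[0,1)$. Let $q_{ij}$ be the number of points $U_j,U_j+1,\dots,U_j+4$ in the interval of machine $i$.
4) Let $H_i$ be the graph of conflicts on machine $i$ among the jobs with $q_{ij}\ge1$. For each edge, draw a standard normal $\xi$, and give $\xi$ to one endpoint and $-\xi$ to the other. The *score* $G_{ij}$ of a vertex $j$ is the sum of what it receives, divided by the square root of its degree. An isolated vertex draws its own standard normal score.
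5) Assign each job $j$ to the machine with the smallest *clock* $-\ln\Phi(G_{ij})/q_{ij}$, among those with $q_{ij}\ge1$.
6) On each machine, process the assigned jobs in order of their keys, each as early as possible. Break ties by index.

Let $X_{ij}\in\{0,1\}$ indicate that $j$ is assigned to $i$, and let $X_i=(X_{ij})_{j\in J}$. For comparison, let $X^*_{ij}$ be 0/1–variables with means $x_{ij}$ that are independent of each other and of the algorithm. A function on $\{0,1\}^J$ is *supermodular* if its increment in any one coordinate is nondecreasing in all other coordinates.

**Lemma 1.** *For every machine $i$, the following hold.*

*(a) Given the outcome of Step 2, $\Pr(X_{ij}=1)=x_{ij}$ for all $j$.*

*(b) Given the outcome of Step 2, $E\,\Psi(X_i)\le E\,\Psi(X_i^*)$ for every supermodular function $\Psi$.*

*(c) Given only values of $s_{ij},\theta_{ij},s_{ik},\theta_{ik}$ for which $j$ and $k$ conflict on $i$,*
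$$\Pr(X_{ij}=X_{ik}=1)\le(1-g\,\sigma_{ij}\sigma_{ik})\,x_{ij}x_{ik}.$$

Next, consider one pair $(i,j)$. Write $\sigma,\theta,Z$ for $\sigma_{ij},\theta_{ij},Z_{ij}$, and let $F$ be the distribution function of $\theta$. For $0\le a\le u$, define

$$h(u)=F(u)-\int_0^{\min\{u,1\}}\bigl(1-e^{-F(v)}\bigr)\,dv-0.02\cdot\mathbf 1[\text{the pair is heavy and }u\ge10/9],$$

$$R(a,u)=\mathbf 1[u<1]\cdot E\bigl((1-u+\theta)\,\mathbf 1[a\le\theta\le u]\bigr).$$

The function $h$ will bound the delay that the pair causes under independent assignment. The function $R$ describes the part of that delay on which correlation acts.

**Lemma 2.** *Every pair $(i,j)$ has the following properties.*

*(a) $\theta\ge0.879\,Z$. If the pair is heavy, then $\Pr(1/10\le\theta\le1)\ge0.87$.*

*(b) For $0\le a\le u$ and $0\le\lambda\le1$,*
$$h(u)-g\lambda\sigma R(a,u)\le\beta\min\{a,1\}+(\beta-0.142\lambda)\bigl(\min\{u,1\}-\min\{a,1\}\bigr).$$

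*(c) With $y=\beta-0.142\sigma$,*
$$(1+y)\,E(\theta)+0.142\,\sigma\,E\bigl(\theta\,\mathbf 1[\theta\ge1]\bigr)-0.439\,y\,x_{ij}\le\beta .$$

For the analysis, fix a machine $i$ and a job $j$. We drop the index $i$, and write $F_k,h_k,R_k$ for the functions of the pair $(i,k)$. We also fix $s_j$ and $\theta_j$, and put $t=\tau_j$.

To each job $k\ne j$ with $\tau_k\le t$ we attach a set $B_k$ of points in time. It has two parts.

- The *first part* is $[\tau_k,\min\{t,s_k+p_k\})$, which may be empty.
- The *second part* is present only if $(i,k)$ is heavy, $1/10\le\theta_k\le1$, and $t\ge s_k+\frac{10}9p_k$. It is the image of $I_k$ under the contraction $v\mapsto t-(t-v)/10$.

The second part has length $p_k/10$. It begins at $s_k+\frac9{10}(t-s_k)\ge s_k+p_k$ and ends by time $t$. Hence the two parts are disjoint, and

$$B_k\subseteq[\tau_k,t),\qquad |B_k|\le p_k, \tag{5}$$

where $|\cdot|$ denotes total length. For $X\in\{0,1\}^J$, let $A(X)=\{k\ne j: X_k=1,\ \tau_k\le t\}$ and

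$$W(X)=\sum_{k\in A(X)}p_k-\Bigl|\bigcup_{k\in A(X)}B_k\Bigr| .$$

**Lemma 3.** *If $X_j=1$, then $C_j\le t+p_j+W(X)$.*

*Proof.* Among $j$ and the jobs preceding it, let $l$ be the last one that starts at its release date. Let $A'\subseteq A(X)$ consist of the jobs from $l$ up to, but excluding, $j$. Since $r_l\le\tau_l$, job $j$ starts by time $\tau_l+\sum_{k\in A'}p_k$. By (5), the sets $B_k$ with $k\in A'$ lie in $[\tau_l,t)$, and every other $B_k$ has length at most $p_k$. Thus $W(X)\ge\sum_{k\in A'}p_k-(t-\tau_l)$. □

**Lemma 4.** *Taking expectations over $X^*$ and over the draws of Step 2 for the jobs other than $j$,*
$$E\,W(X^*)\le\sum_{k\ne j}\sum_{s\le t}x_{ks}\,p_k\,h_k\Bigl(\frac{t-s}{p_k}\Bigr).$$

*Proof.* The first sum in $W(X^*)$ has expectation $\sum_{k\ne j}\sum_{s\le t}x_{ks}p_kF_k((t-s)/p_k)$.

To estimate the union, fix $v\in[0,t)$. Let $P$ be the set of all $(k,s)$ with $k\ne j$ and $s\le v<s+p_k$. Let $P'$ be the set of all $(k,s)$ such that $k\neq j$, the pair $(i,k)$ is heavy, $t\ge s+\frac{10}9p_k$, and $v$ lies in the contracted image of $[s,s+p_k)$. Apply (2) to $v$ and to its preimage under the contraction. This shows that the values $x_{ks}$ sum to at most 1 on each of $P$ and $P'$. Put

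$$N=\sum_{P}x_{ks}F_k\Bigl(\frac{v-s}{p_k}\Bigr)\le1,\qquad N'=0.87\sum_{P'}x_{ks}.$$

The events "$k\in A(X^*)$ and $v\in B_k$" are independent. By Lemma 2(a), their probabilities sum to at least $N+N'$. Therefore $v$ lies in the union with probability at least

$$
\begin{aligned}
1-e^{-N-N'}&\ge(1-e^{-N})+e^{-1}(1-e^{-N'})\\
&\ge\sum_Px_{ks}\bigl(1-e^{-F_k((v-s)/p_k)}\bigr)+0.2\sum_{P'}x_{ks}.
\end{aligned}
$$

The second step uses the concavity of $\zeta\mapsto1-e^{-\zeta}$ and $e^{-1}(1-e^{-0.87})>0.2$. Now integrate over $v$. A contracted interval has length $p_k/10$, so we obtain exactly the two terms subtracted in $h_k$. □

**Theorem 5.** *Let Steps 2–6 of Algorithm C be applied to any feasible solution $x$ of $(LP_S)$. Then, for every machine $i$ and every job $j$,*
$$E(X_{ij}C_j)\le1.799\sum_sx_{ijs}(s+p_{ij}).$$
*In particular, $E(C_j)\le1.799\,C_j^{LP}$.*

*Proof.* We keep the above notation, and at first condition on $s_j$ and $\theta_j$. For $k\ne j$, let

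$$\delta_k=\begin{cases}p_k-(t-\tau_k)&\text{if }\theta_j<1\text{ and }s_j\le\tau_k\le t<s_k+p_k,\\0&\text{otherwise.}\end{cases}$$

In the first case, $j$ and $k$ conflict and $\delta_k=p_k-|B_k|$.

The length of a union is submodular, so $W$ is supermodular. If $\tau_k\le t$, the increment of $W$ in coordinate $k$ is at least $p_k-|B_k|\ge\delta_k$. Otherwise both the increment and $\delta_k$ vanish. Hence

$$W'(X)=W(X)-\sum_{k\neq j}\delta_kX_k$$

is supermodular and nondecreasing. It does not depend on $X_j$, so $X_jW'(X)$ is supermodular as well.

We apply Lemma 1(b) to $X_jW'(X)$. We apply Lemma 1(c) to each term $\delta_kX_jX_k$, which is permitted because $\delta_k\geq0$ depends only on $s_j,\theta_j,s_k,\theta_k$. Adding the results gives

$$E\bigl(X_jW(X)\bigr)\le x_j\Bigl(E\,W(X^*)-g\sigma_j\sum_{k\ne j}\sigma_kx_kE(\delta_k)\Bigr).$$

Let $\lambda=\sigma_j$ if $\theta_j<1$, and $\lambda=0$ otherwise. For $s\le t$, put $u_{ks}=(t-s)/p_k$ and $a_{ks}=\max\{0,s_j-s\}/p_k$. By Lemma 4 and the definition of $R_k$, the expression in large parentheses is at most

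$$\sum_{k\ne j}\sum_{s\le t}x_{ks}\,p_k\bigl(h_k(u_{ks})-g\lambda\sigma_kR_k(a_{ks},u_{ks})\bigr). \tag{6}$$

Define $\pi(v)=\beta$ for $v<s_j$ and $\pi(v)=\beta-0.142\lambda$ for $v\ge s_j$. By Lemma 2(b), the coefficient of $x_{ks}$ in (6) is at most the integral of $\pi$ over $[s,s+p_k)\cap[0,t)$.

Let $o(v)=\sum_{s:\,s\le v<s+p_j}x_{js}$ be the capacity that $j$ itself uses at time $v$. By (2), the other jobs use at most $1-o(v)$. Moreover, $\pi\ge y:=\beta-0.142\sigma_j$. Thus (6) is at most

$$\int_0^t\pi(v)(1-o(v))\,dv\le\beta s_j+(\beta-0.142\lambda)\theta_jp_j-y\int_0^to(v)\,dv .$$

Together with Lemmas 1(a) and 3, this yields

$$\frac{E(X_jC_j\mid s_j,\theta_j)}{x_j}\le(1+\beta)s_j+p_j+\bigl(1+y+0.142\,\sigma_j\mathbf 1[\theta_j\ge1]\bigr)\theta_jp_j-y\int_0^{\tau_j}o(v)\,dv. \tag{7}$$

It remains to average over $s_j$ and $\theta_j$. Let $(s',Z')$ be an independent copy of $(s_j,Z_j)$. The integral in (7) has expectation $x_jp_j\Pr(s'+Z'p_j\le\tau_j)$. Restrict to the event $Z'\le0.879$ and use Lemma 2(a). This shows that the probability is at least

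$$0.879\cdot\Pr\bigl(s'+0.879Z'p_j\le s_j+0.879Z_jp_j\bigr)\ge0.439,$$

where the last step is by symmetry. By Lemma 2(c), the expectation of the right-hand side of (7) is therefore at most $(1+\beta)(E(s_j)+p_j)$. Multiplying by $x_j$ proves the first claim. Summing over the machines proves the second. □

With $S=\{0,\dots,T\}$, Theorem 5 shows that the integrality gap of $(LP_S)$ is at most 1.799.

*Remark 6.* The effect of correlation is easiest to see for a light pair with $s_j=0$. Its mean offset is about $0.482$. Without Lemma 1(c), the above estimate would give the factor $1+(1+\beta)E(\theta_j)\approx1.867$. Correlation replaces $\beta$ by $\beta_0$ in this expression.

## 3 Negatively Correlated Assignments

In this section we prove Lemma 1. Step 3 ensures that $\sum_iq_{ij}=5$, that $q_{ij}\in\{\lfloor5x_{ij}\rfloor,\lceil5x_{ij}\rceil\}$, and that $E(q_{ij})=5x_{ij}$.

Fix the outcomes of Steps 2 and 3. To *split* an edge of one of the conflict graphs means to give its endpoints two independent standard normals in place of $\xi$ and $-\xi$. The degrees used to normalize the scores stay the same. The next lemma is an instance of a known comparison principle for Gaussian vectors [Mül01]. We include its short proof.

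**Lemma 7.** *Let $\Psi$ be supermodular, and suppose that any set of edges has been split. Splitting one more edge does not decrease $E\,\Psi(X_i)$ for any machine $i$.*

*Proof.* Let the edge join $k$ and $l$ in $H_{i'}$, and fix all normal variables except its variable $\xi$. Only the coordinates $X_{ik}$ and $X_{il}$ of $X_i$ can still vary, so

$$\Psi(X_i)=c_0+c_1X_{ik}+c_2X_{il}+c_3X_{ik}X_{il}\quad\text{with } c_3\ge0 .$$

If $i'=i$, both indicators are nondecreasing in the respective job's score on $i'$. If $i'\neq i$, both are nonincreasing. The two scores contain $\xi$ with opposite signs. So one indicator is nondecreasing in $\xi$ and the other is nonincreasing, and their covariance is at most zero. Splitting preserves their means and makes them independent. □

*Proof of Lemma 1(a) and (b).* The scores of one job on different machines are independent standard normals. Its clocks are thus independent exponential variables with rates $q_{ij}$, and it goes to machine $i$ with probability $q_{ij}/5$. Averaging over Step 3 gives (a).

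Once all edges are split, the jobs choose their machines independently. Step 3 is independent across jobs and independent of Step 2. After averaging over Step 3, the vector $X_i$ therefore has the distribution of $X_i^*$. Lemma 7 gives (b). □

For part (c) we use the following constants, together with $\eta_0=\eta_4=\eta_5=0$.

| $q$ | $\eta_q$ | $\hat\mu_q$ | $\hat\nu_q$ |
|---|---|---|---|
| 1 | 1 | 1.1629 | 0.6523 |
| 2 | 0.6 | 1.175 | 0.43 |
| 3 | 0.3 | 1.25 | 0.74 |

For $q,q'\in\{1,2,3\}$, let

$$\gamma_{qq'}(d)=\frac{\hat\mu_q\hat\mu_{q'}}{d}-\frac{\hat\nu_q\hat\nu_{q'}}{d^2}.$$

The ratio $c=\hat\nu_q\hat\nu_{q'}/(\hat\mu_q\hat\mu_{q'})$ is below $1/2$, so $\gamma_{qq'}$ is decreasing on $[1,\infty)$. On this range it also lies above its tangent at $d=6$, since the difference equals

$$\hat\mu_q\hat\mu_{q'}\,\frac{(d-6)^2\,\bigl(3d-c(d+3)\bigr)}{108\,d^2}\ge0 .$$

We have $\gamma_{11}(6)=0.21357\ldots$, and the other five values $\gamma_{qq'}(6)$ exceed $0.219$. Consequently,

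$$E\,\gamma_{qq'}(d)\ge g\quad\text{for every random variable } d\ge1 \text{ with } E(d)\le6. \tag{8}$$

**Lemma 8.** *Fix the outcomes of Steps 2 and 3. Let $j$ and $k$ be adjacent in $H_i$, with $q=q_{ij}\le3$ and $q'=q_{ik}\le3$, and let $d$ be the average of their two degrees. Then*
$$\Pr(X_{ij}=X_{ik}=1)\le\frac{qq'}{25}\bigl(1-\eta_q\eta_{q'}\gamma_{qq'}(d)\bigr).$$

*Proof.* The product $X_{ij}X_{ik}$ is supermodular. By Lemma 7, we may split all edges of all graphs except the edge $\{j,k\}$ of $H_i$. Then $G=G_{ij}$ and $G'=G_{ik}$ are jointly normal with correlation $-\rho$, where $1/\rho$ is the geometric mean of the two degrees. In particular, $1/d\le\rho\le1$. The other clocks of $j$ and $k$ are independent of each other and of $(G,G')$.

The other clocks of $j$ have total rate $5-q$. Given $G$, job $j$ thus goes to $i$ with probability

$$\Phi(G)^{(5-q)/q}=\frac q5\,\varphi_q(G),\qquad\text{where }\varphi_q=\frac5q\,\Phi^{5/q-1}.$$

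So we have to bound $E(\varphi_q(G)\varphi_{q'}(G'))$. The variable $\varphi_q(G)$ has mean 1. Its variance $V_q$ is $16/9$, $9/16$, and $4/21$ for $q=1,2,3$, respectively. Put $\mu_q=E(G\varphi_q(G))$ and $\nu_q=(V_q-\mu_q^2)^{1/2}$.

We use Mehler's formula, see [O'D14, Chapter 11]. It states that if two square-integrable functions have coefficients $a_l$ and $a'_l$ in the orthonormal Hermite basis, then their product at standard normals of correlation $-\rho$ has expectation $\sum_{l\ge0}a_la_l'(-\rho)^l$. For $\varphi_q$ we have $a_0=1$, $a_1=\mu_q$, and $\sum_{l\ge2}a_l^2=\nu_q^2$. The Cauchy–Schwarz inequality gives

$$E\bigl(\varphi_q(G)\varphi_{q'}(G')\bigr)\le1-\mu_q\mu_{q'}\rho+\nu_q\nu_{q'}\rho^2. \tag{9}$$

Now $\mu_q=M(5/q)$, where

$$M(\kappa)=\int_0^\infty\bigl(1-\Phi(v)^\kappa\bigr)dv-\int_{-\infty}^0\Phi(v)^\kappa\,dv$$

is concave in $\kappa$. For integral $\kappa$, it is the expected maximum of $\kappa$ independent standard normals. The classical values are (see [DN03])

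$$M(1)=0,\quad M(2)=\frac1{\sqrt\pi},\quad M(3)=\frac3{2\sqrt\pi},\quad M(5)=\frac5{4\sqrt\pi}\Bigl(1+\frac6\pi\arcsin\frac13\Bigr)=1.16296\ldots$$

Hence $\mu_1\ge1.1629$ and, by concavity, $\mu_2\ge0.705$ and $\mu_3\ge0.376$. It follows that $\nu_1\le0.6523$, $\nu_2\le0.256$, and $\nu_3\le0.222$. In all three cases, $\mu_q\ge\eta_q\hat\mu_q$ and $\nu_q\le\eta_q\hat\nu_q$. The right-hand side of (9) is therefore at most $1-\eta_q\eta_{q'}\gamma_{qq'}(1/\rho)$. The lemma follows because $1\le1/\rho\le d$ and $\gamma_{qq'}$ is decreasing. □

*Proof of Lemma 1(c).* In addition to the four given values, condition on $q_{ij}=q\ge1$ and $q_{ik}=q'\ge1$. A third job $l$ is adjacent to $j$ only if $q_{il}\ge1$ and $\tau_{ij}\in I_{il}$. These two events are independent, and the first has probability at most $5x_{il}$. By (2), the expected degree of $j$ is at most

$$1+5\sum_{l\ne j,k}\ \sum_{s:\ s\le\tau_{ij}<s+p_{il}}x_{ils}\le6 .$$

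The same holds for $k$. For $q,q'\le3$, Lemma 8 and (8) now bound the probability of $X_{ij}=X_{ik}=1$ by $\frac{qq'}{25}(1-g\eta_q\eta_{q'})$. If $q$ or $q'$ exceeds 3, this bound equals $qq'/25$ and follows by splitting all edges. It is trivial if $qq'=0$.

Since $q_{ij}$ and $q_{ik}$ are independent, it remains to show that every pair satisfies

$$E\bigl(q_{ij}\,\eta_{q_{ij}}\bigr)\ge\sigma_{ij}\,\omega,\qquad\text{where }\omega=5x_{ij}.$$

For a light pair, $q_{ij}\in\{0,1\}$ and equality holds. If $\sigma_{ij}=0$, there is nothing to prove. Otherwise $1<\omega<4$, and the right-hand side is $1.2\omega-0.32\omega^2$. The left-hand side interpolates linearly between the values $1,\,1.2,\,0.9,\,0$ at $\omega=1,2,3,4$. On the three pieces, the difference of the two sides is

$$0.32\omega^2-\omega+0.8,\qquad0.32\omega^2-1.5\omega+1.8,\qquad0.32\omega^2-2.1\omega+3.6 .$$

Each of these polynomials has negative discriminant and is therefore positive. □

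## 4 The Offset Distributions

We now prove Lemma 2. Fix a pair with parameters $\sigma,b,z$, and let $\ell=\Theta_b(z)$. We have $\beta_0\le b\le\beta$. The function $\Theta_b$ is concave in its argument and decreasing in $b$, and

$$\Theta_\beta(1)=\frac1{1.799}\ln\frac{1.799e-1}{0.799}=0.8798\ldots,\qquad\Theta_{\beta_0}(z_0)=1 .$$

Thus $\ell\le1$. The distribution function $F$ equals $F_b$ on $[0,\ell]$, equals $z$ on $[\ell,10/9)$, and equals 1 from $10/9$ on. Moreover,

$$F_b'=b+1-e^{-F_b}. \tag{10}$$

It follows that $F$ is convex on $[0,\ell]$ and that $h(u)=bu$ there. On $[\ell,1]$, the slope of $h$ is $-(1-e^{-z})<-0.6$.

*Proof of Lemma 2(a).* By concavity, $\Theta_b(Z)\ge Z\,\Theta_b(1)\ge0.879Z$. The value $10/9$ satisfies this bound as well. For a heavy pair, $1/10\le\theta\le1$ therefore holds whenever $0.114\le Z\le0.986$. □

*Proof of Lemma 2(b).* We distinguish three ranges of $u$.

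First let $u\le\ell$, and put $w=u-a$. Since $F'$ is increasing on $[0,\ell]$, integration by parts and (10) give

$$R(a,u)\ge\int_0^w(1-w+v)F'(v)\,dv=bw-\int_0^w\bigl(F(v)-1+e^{-F(v)}\bigr)dv .$$

For $w>0$, convexity gives $F(v)\le v/w$ on $[0,w]$. The function $\zeta-1+e^{-\zeta}$ is increasing on $[0,1]$, and its integral over this interval is $1/2-1/e<0.1322$. Hence $R(a,u)\ge(b-0.1322)\,w$. Furthermore,

$$b-g\sigma(b-0.1322)\le\beta_0. \tag{11}$$

For a light pair, (11) holds because $0.2135\cdot0.6668>0.142$. For a heavy pair, it holds because $0.2135\cdot0.5248>0.112$. Combining (11) and $b\le\beta$ with weights $\lambda$ and $1-\lambda$, we get

$$h(u)-g\lambda\sigma R(a,u)\le ba+\bigl(b-g\lambda\sigma(b-0.1322)\bigr)w\le\beta a+(\beta-0.142\lambda)w .$$

Next let $\ell<u<1$. If $a>\ell$, then $h(u)\le b\ell\le\beta a$, which suffices. If $a\le\ell$, the claim holds at $u=\ell$. As $u$ grows from there, $h$ decreases at rate more than $0.6$, while $g\lambda\sigma R$ decreases at rate at most $g$. So the left-hand side of the claim decreases, and its right-hand side increases.

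Finally let $u\ge1$. The right-hand side is at least $\beta_0$, so it suffices to show $h(u)\le\beta_0$. For a light pair,

$$h(u)=h(1)\le0.799\cdot0.88-0.6\cdot0.12<\beta_0 .$$

For a heavy pair, $F\ge F_{\beta_0}$ on $[0,1]$, with equality at 1. By (10),

$$h(1)\le F_{\beta_0}(1)-\int_0^1\bigl(1-e^{-F_{\beta_0}(v)}\bigr)dv=\beta_0 .$$

Beyond 1, the function $h$ changes only at $10/9$, where it jumps by $1-z_0-0.02<0$. □

*Proof of Lemma 2(c).* Let

$$\bar\Theta(b)=\int_0^1\Theta_b(\zeta)\,d\zeta=\int_0^1(1-\zeta)f(\zeta)\,d\zeta,\qquad f(\zeta)=\frac1{1+b-e^{-\zeta}}=\sum_{l\ge0}\frac{e^{-l\zeta}}{(1+b)^{l+1}} .$$

The integrand $(1-\zeta)f(\zeta)$ has fourth derivative $(1-\zeta)f''''-4f'''\ge0$. Hence Simpson's rule gives an upper bound. With step $1/4$ and all function values rounded up,

$$
\begin{aligned}
\bar\Theta(\beta)&\le\tfrac1{12}(1.2516+4\cdot0.7352+2\cdot0.4193+4\cdot0.1885)<0.4821,\\
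\bar\Theta(\beta_0)&\le\tfrac1{12}(1.5221+4\cdot0.8541+2\cdot0.4760+4\cdot0.2111)<0.5613 .
\end{aligned}
$$

For a light pair, $\theta<1$ and $y=\beta_0$. The claim follows from $1.657\cdot0.4821<0.799$.

For a heavy pair, $0\le\sigma<0.88$ and $x_{ij}\ge0.75-0.625\sigma$. Since $\bar\Theta$ is convex in $b$, the two bounds above give $\bar\Theta(b)\le0.5613-0.062\sigma$. The offset is $10/9$ with probability less than $0.014$, and this value replaces one of at least $0.879\cdot0.986$. The replacement adds less than $0.0035$ to the mean. Thus

$$E(\theta)\le0.565-0.062\sigma,\qquad0.142\,E\bigl(\theta\,\mathbf 1[\theta\ge1]\bigr)\le0.003 .$$

The left-hand side of (c) is therefore at most

$$
\begin{aligned}
&(1.799-0.142\sigma)(0.565-0.062\sigma)+0.003\sigma-0.439\,(0.799-0.142\sigma)(0.75-0.625\sigma)\\
&\qquad\le0.7534+0.0773\,\sigma-0.03\,\sigma^2 .
\end{aligned}
$$

The last polynomial is increasing on $[0,0.88]$, and its value at $0.88$ is below $0.7982<\beta$. □

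## 5 A Formulation of Polynomial Size

The set $\{0,\dots,T\}$ may be exponentially large. Since Theorem 5 holds for every $S$, it suffices to find a small set of starting times that admits a nearly optimal schedule. Geometric grids are the standard tool for this purpose, cf. [HSW96,SS97,IL16].

Let $\varepsilon=1/(4000n)$, $t_0=0$, and $t_{l+1}=\lfloor(1+\varepsilon)t_l\rfloor+1$. Let $S$ consist of these numbers up to the first one that is at least $2T$. Then $|S|=O(n\log 2T)$.

**Lemma 9.** *For this set $S$, the program $(LP_S)$ is feasible, and its optimum is at most $1.0003$ times the cost of an optimal schedule.*

*Proof.* If $v$ is an integer with $t_l<v\le t_{l+1}$, then $t_{l+1}\le(1+\varepsilon)t_l+1\le(1+\varepsilon)v$. So rounding an integer in $[0,2T]$ up to $S$ increases it by a factor of at most $1+\varepsilon$.

Take an optimal schedule with integral starting times at most $T$, and go through the jobs of each machine in order. For each job, take the maximum of its old starting time and its predecessor's new completion time, and round it up to $S$. By induction, the starting time of the $l$-th job grows by a factor of at most $(1+\varepsilon)^l\le e^{1/4000}<1.0003$. In particular, it stays below $2T$. The new schedule is an integral solution to $(LP_S)$. □

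**Theorem 10.** *There is a randomized polynomial-time algorithm for the nonpreemptive problem $R\,|\,r_{ij}\,|\sum w_jC_j$ that always returns a feasible schedule and whose expected cost is at most $9/5$ times the optimum.*

*Proof.* Run Algorithm C with the above set $S$. The LP has polynomial size. By Theorem 5 and Lemma 9, the expected cost with exact real arithmetic is at most $1.799\cdot1.0003<1.7996$ times the optimum.

It remains to account for finite precision. All random quantities can be generated from polynomially many uniform variables. The output is determined by polynomially many comparisons: of uniform variables with thresholds, of keys with integers or with keys of other jobs, and of two clocks of the same job. Keys with offset $10/9$ are rational, so they can be compared exactly with each other and with integers. In every other comparison, one side has density at most 5 given the other side. The two sides therefore differ by less than $2^{-L}$ with probability $O(2^{-L})$. The same bound holds for the probability that a uniform variable lies within $2^{-L}$ of 0 or 1. Outside these events, evaluating the functions involved to polynomially many bits decides every comparison correctly.

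For a suitable $L$ polynomial in the input size, the implementation thus agrees with the exact algorithm except with probability $10^{-4}/T$. In the exceptional case it still produces an assignment and an order, and it starts each job as early as possible. All jobs then finish by time $T$, so the cost is at most $T\sum_jw_j$, which is at most $T$ times the optimum. This adds at most $10^{-4}$ to the performance guarantee. □

We have not derandomized Algorithm C, and we do not claim that the bound 1.799 on the integrality gap is tight.
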